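# Minimax-Optimal Online Learning for Repeated Nudging

Claude

*Autonomous unpublished manuscript*

We study the repeated nudging model of Kalvit and Singhvi (2025). A platform chooses among $K$ nudge types for $T$ rounds, each nudge loses effectiveness over a life of at most $M$ rounds, and new nudges are costly. For unknown decay kernels, their algorithm has regret $\tilde{\mathcal O}(\sqrt{KMT})$, against a lower bound of $\Omega(\sqrt{KT})$. We close this gap. Our policy has expected regret $\mathcal O(\sqrt{KT})$, with no dependence on $M$ and no logarithmic factor, even if $M=\infty$ and the costs are unknown. At confidence $1-\delta$ we obtain $\mathcal O(\sqrt{KT\log(1/\delta)})$, which is also optimal. The policy does not estimate the kernels. It searches for the highest reward rate that it can sustain. We also show that monotone decay is essential: without it, the minimax regret against cyclic policies is $\Theta(\sqrt{KT\log(2M)})$ for large $T$.

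Key words: Optimal Nudging, Minimax Regret, Decaying Rewards

## 1. Introduction

Education and health platforms send reminders, progress reports and peer comparisons to keep their users active. These nudges wear out as users grow used to them. A fresh design can restore the effect, but it has a cost. A platform must therefore learn both which kind of nudge to send and how often to replace it.

Kalvit and Singhvi (2025), henceforth KS, formulate this as a bandit problem. They prove that a fully informed platform does almost as well as possible by regenerating a single type at a fixed interval. Their main learning result (their Theorem 5) treats unknown decay kernels. With noise level $\sigma$ and $T\ge M$, it gives regret of order
$$\sigma\sqrt{KMT\,\log(1+T/K)\,\log(KMT/\delta)}$$
at confidence $1-\delta$. Their bound for known kernels (their Corollary 1) also carries a factor as large as $\sqrt M$. Their lower bound is $\Omega(\sigma\sqrt{KT})$.

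The factor $\sqrt M$ looks natural, since there are $KM$ unknown means. Removing it without paying logarithms raises three difficulties. First, a long cycle reveals the rewards of all shorter cycles, but too slowly to evaluate very short ones. Second, treating each dyadic range of cycle lengths as a separate arm costs a factor $\sqrt{\log M}$. Third, the usual union bounds over types, lengths and rounds each cost a logarithm.

### 1.1. Contributions

- *The minimax rate:* With means in $[0,1]$, our policy has expected regret $\mathcal O(\sigma\sqrt{KT}+K\log^2(2T/K))$ for every $M\le\infty$ (Theorem 2). The second term is always $\mathcal O(\sqrt{KT})$. At any fixed noise level, the bound therefore matches the lower bound up to a constant, uniformly in $K$, $M$ and $T$. It also improves the KS bound for known kernels.
- *Optimal high-probability regret:* At confidence $1-\delta$ the leading term becomes $\sigma\sqrt{KT\log(1/\delta)}$. Theorem 1 shows that this is unavoidable, even with a single type.
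- *The need for a different algorithm:* The DRAGON algorithm of KS does incur regret of order $\sqrt{KMT}$ on some instances (Proposition 1). A sharper analysis of it could not give our result.
- *The value of monotone decay:* For arbitrary age profiles and large $T$, the minimax regret against cyclic policies is $\Theta(\sigma\sqrt{KT\log(2M)})$ (Theorem 3).

## 2. Literature Review

Two lines of work bear on this paper: bandit methods, and empirical and algorithmic studies of nudging.

*Bandits:* Audibert and Bubeck (2009) obtained the logarithm-free rate $\sqrt{KT}$ for ordinary bandits, which are the case $M=1$ here. Mortal bandits (Chakrabarti et al. 2008) and rotting bandits (Levine et al. 2017) have arms that expire or decay, but no paid regeneration. Cayci et al. (2020) learn restart times from censored observations, and Ganesaraman and Kulkarni (2026) learn replacement intervals. Both use different reward models.

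Within one type, the reward rate is concave in the regeneration frequency. This links the problem to convex bandits (Agarwal et al. 2011) and to methods for combining bandit algorithms (Cutkosky et al. 2020). Those regret bounds carry logarithmic factors. Carpentier et al. (2026) give a sharp result for one-dimensional convex optimization, but for simple rather than cumulative regret. To our knowledge, the KS bounds are the best available for the nudging model.

Several of our ingredients are borrowed. Playing the most informative surviving action is the elimination rule of Zhao and Chen (2019) for one-sided feedback. Learning with a known target is studied by Bubeck et al. (2013) and in satisficing bandits (Feng et al. 2024). Subtracting a trial rate to linearize a ratio is classical (Dinkelbach 1967), and our search over targets resembles the posted-price search of Kleinberg and Leighton (2003). Chaining and peeling are standard. The new step is Proposition 2, which shows that trying dyadic ranges from short to long costs only a constant times the budget for one range.

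*Digital Nudging:* Goyal et al. (2024) measure the fading effect of nudges in a field experiment. Yancey and Settles (2020) account for novelty in a bandit algorithm for notifications. The model with regeneration costs, and the near-optimality of cyclic policies, are due to KS.

**Outline of the Paper.** §3 states the model and §4 gives its structure under complete information. §5 presents the lower bounds, the policy and its guarantees. All proofs are in the appendices.

## 3. Model and Problem Formulation

*Notation.* We write $[N]=\{1,\dots,N\}$, $[\infty]=\mathbb N$ and $x^+=\max\{x,0\}$. In all formal statements, $C$ and the constants in $\mathcal O$ and $\Theta$ are absolute.

Each type $\kappa\in[K]$ has a mean $\mu_\kappa\le1$, a cost $c_\kappa\in[0,\mu_\kappa]$, and a non-negative, non-increasing decay kernel $g_\kappa$ with $g_\kappa(0)=1$. In each round the learner pulls either a new arm of some type or an old arm. An arm first pulled in round $t_0$ is at *position* $t-t_0+1$ in round $t$. It can be pulled while its position is at most $M\in\mathbb N\cup\{\infty\}$. Its mean net reward at position $j$ is
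$$f_\kappa(j):=\mu_\kappa g_\kappa(j-1)-c_\kappa\mathbb 1\{j=1\}.$$
We use only two properties of $f_\kappa$: it takes values in $[0,1]$, and it is non-increasing for $j\ge2$.

Let $\bar r_t$ be the mean net reward of the pull in round $t$. The learner observes $r_t=\bar r_t+\xi_t$. It knows $K$, $M$ and $\sigma>0$, but not the means, costs or kernels.

**Assumption 1 (Sub-Gaussian Noise)** *Conditionally on the past and on the arm chosen in round $t$, $\mathbb E[e^{x\xi_t}]\le e^{\sigma^2x^2/2}$ for all $x\in\mathbb R$.*

This covers the independent noise of KS. It also covers binary rewards, with $\sigma=1/2$.

Let $\mathtt{OPT}_t$ be the largest total mean reward attainable in $t$ rounds. The regret is
$$\mathfrak R(t):=\mathtt{OPT}_t-\sum_{\tau\le t}\bar r_\tau\ \ge 0 .$$

**Remark 1 (Normalization)** Some bound on the means is necessary, since otherwise one wrong pull can cost arbitrarily much. KS use one implicitly: in their notation, the confidence interval of an unsampled type is valid only if $\mu_\kappa\le2\sigma\sqrt{\alpha\log(1/\delta)}$. We scale the bound to $1$.

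## 4. Break-Even Cycles Under Complete Information

A *cycle* of length $m$ consists of $m$ consecutive pulls of a newly generated arm. Define its reward rate and the optimal rate by
$$\bar\mu_{\kappa,m}:=\frac1m\sum_{j\le m}f_\kappa(j),\qquad \lambda^*:=\max_{\kappa\in[K]}\sup_{m\in[M]}\bar\mu_{\kappa,m}\in[0,1].$$
Let $\kappa^*$ attain the maximum. The first lemma is the upper bound in Theorem 1 of KS.

**Lemma 1 (Rate Benchmark)** *For every $t$, $\mathtt{OPT}_t\le\lambda^*t$.*

Our analysis follows the shortest cycle that breaks even against a rate slightly below $\lambda^*$. The next lemma shows that much shorter cycles miss this rate by a wide margin.

**Lemma 2 (Shortest Break-Even Cycle)** *Let $\epsilon\in(0,1]$ and $\nu\le\lambda^*-\epsilon$. Put*
$$D(m):=\sum_{j\le m}\big(\nu-f_{\kappa^*}(j)\big),\qquad m^\circ:=\min\{m\in[M]:D(m)\le0\}.$$
*Then $m^\circ$ exists, and:*

1. *$D$ is convex on $[M]$, and $D(m)\le1$ for $m\le m^\circ$;*
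2. *$m^\circ\le2/\epsilon$;*
3. *$D(m)\ge\epsilon(m^\circ-1-m)$ for $m<m^\circ$.*

Both lemmas are proved in §A. By part 3, a cycle about $2^d$ times shorter than $m^\circ$ loses at least of order $2^d\epsilon$ per round. Such cycles can be rejected quickly.

## 5. Regret Minimization With Unknown Decay

### 5.1. Statistical Limits

KS prove the $\Omega(\sigma\sqrt{KT})$ bound by reduction to a $K$-armed bandit. A standard two-point argument extends it to high probability and to $K=1$.

**Theorem 1 (Lower Bound)** *Let $KM\ge2$, $T\ge2$ and $\delta\in(0,1/8]$. For every policy, even one that knows the costs, there is an instance with $\mathcal N(0,\sigma^2)$ noise on which*
$$\mathbb P\Big(\mathfrak R(T)\ge\tfrac1{12}\min\big\{T,\ \sigma\sqrt{KT\log(1/(4\delta))}\big\}\Big)\ge\delta .$$

DRAGON does not attain this rate. It repeatedly plays a cycle $(\kappa,m)$ maximizing
$$\frac1m\sum_{j\le m}\Big(\hat\nu_{\kappa,j}+\frac{\beta}{\sqrt{1+N_{\kappa,j}}}\Big)-\frac{c_\kappa}m .$$
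Here $\hat\nu_{\kappa,j}$ is the average of the $N_{\kappa,j}$ observations of $\mu_\kappa g_\kappa(j-1)$, taken to be zero if there are none. The exploration weight is $\beta=2\sigma\sqrt{\alpha\log(1/\delta)}$.

**Proposition 1 (DRAGON Pays for the Maximum Life)** *Let $K\ge2$, $M<\infty$, $\beta>0$, and $T=HM$ for an integer $H\ge K\max\{18,4\beta^2\}$. On some instance, DRAGON has $\mathfrak R(T)\ge\beta\sqrt{KMT}/36$.*

Both results are proved in §C.

### 5.2. A Target-Based Approach for Learning the Optimal Rate

We first build a procedure that nearly earns any given feasible rate. We then search over rates.

#### 5.2.1 Sustaining a Given Target

Fix a target $\lambda\le1$, a tolerance $\Delta\in(0,1]$ and a confidence parameter $u\ge1$. Set
$$\epsilon:=\frac{\Delta}{800},\qquad \nu:=\lambda-\epsilon,\qquad n=n(\Delta,u):=\Big\lceil\frac{2000\,\sigma^2u}{\epsilon^2}+\frac{\log_2(16/\epsilon)}{\epsilon}\Big\rceil, \tag{1}$$
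$$w(s):=\max\{1,(n/s)^{2/3}\},\qquad \psi(s):=\epsilon\, s\,w(s). \tag{2}$$

A *trial* tests one type on one dyadic range of lengths. Within a trial, let $Z_k(m)$ be the sum of $\nu-r_t$ over the pulls at positions $1,\dots,m$ of its first $k$ cycles.

**Algorithm 1** $\mathrm{Trial}(\kappa,L)$

- **Initialize:** $I=\{m\in[M]:L\le m<2L\}$.
- **For** $k=1,2,\dots$, while $I\ne\varnothing$:
  1. Play a cycle of type $\kappa$ and length $\max I$.
  2. If $k=1$, interrupt this cycle after the first position $j$, if any, with $Z_1(j)>1+\psi(L)$. In that case delete all $m\ge j$ from $I$.
  3. Delete from $I$ every $m$ with $Z_k(m)>\psi(kL)$.

**Algorithm 2** $\mathrm{Sustain}(\lambda,\Delta,u)$

- **For** $\kappa=1,\dots,K$, *visit* type $\kappa$ as follows:
  1. Run $\mathrm{Trial}(\kappa,L)$ for $L=1,2,4,\dots$ with $L\le M$, in this order. The visit ends when the last trial ends.
  2. End the visit at once if, after $s$ of its rounds, the sum of $\nu-r_t$ over those rounds exceeds $700\,\epsilon(n+s)$.
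- **Return** FAIL.

*Dynamics.* Within a trial, the longest surviving cycle supplies data on all surviving lengths. Across trials the lengths grow, so long cycles are used only after short ones have failed. A type is abandoned when it exhausts its budget.

**Proposition 2 (Guarantee for Algorithm 2)** *Consider a call to Algorithm 2, possibly halted from outside at a stopping time. There is a random variable $X\ge0$ for which the following hold, conditionally on the history before the call.*

*(a) For every $s$ up to the duration of the call, its first $s$ rounds satisfy*
$$\sum(\lambda-\bar r_t)\le\Delta(Kn+s)+X .$$
*Moreover, $\mathbb E[X]\le\Delta Kn$.*

*(b) Say that the call is* faulty *if $X>0$, or if $\lambda\le\lambda^*$ and it returns FAIL. It is faulty with probability at most $e^{-3u}$.*

The proof is in §D. It needs accurate estimates only for type $\kappa^*$, which avoids a factor $\log K$. Chaining handles the lengths within a range, and Lemma 2 makes the losses on shorter ranges geometrically summable. Together they remove $M$. Finally, $\psi(s)/\sqrt s$ grows polynomially as $s$ moves away from $n$ in either direction, so the union bound over time costs only a constant.

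#### 5.2.2 Learning the Target

**Algorithm 3** Target-Rate Search

- **Input:** Horizon $T\ge K$, confidence parameter $u\ge1$.
- **Initialize:** $\Delta_0=\min\{1,\ \sigma\sqrt{uK/T}+K/T\}$, $\Delta_\ell=(4/3)^\ell\Delta_0$, $J=\min\{\ell\ge0:\Delta_\ell\ge1/8\}$, $n_\ell=n(\Delta_\ell,u+\ell)$ and $\lambda_J=1/2$.
- **Search phase.** For $\ell=J,J-1,\dots,1$:
  1. Run $\mathrm{Sustain}(\lambda_\ell,\Delta_\ell,u+\ell)$ until it fails or has used $Kn_\ell$ rounds.
  2. Set $\lambda_{\ell-1}=\lambda_\ell-\Delta_\ell$ if it failed, and $\lambda_{\ell-1}=\lambda_\ell+\Delta_\ell$ otherwise. Clip the result to $[0,1]$.
- **Final phase.** For $i=0,1,2,\dots$, run $\mathrm{Sustain}(\lambda_0-i\Delta_0,\Delta_0,u)$ until it fails.
- Stop after round $T$, whichever phase is running.

*Dynamics.* Each search call shrinks an interval around $\lambda^*$ by a factor $3/4$. Coarse calls are cheap and their errors are costly, so they receive higher confidence. The final phase lowers the target one step after each failure.

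**Theorem 2 (Regret Bounds for Algorithm 3)** *Let $M\in\mathbb N\cup\{\infty\}$, $T\ge K$ and $u\ge1$. Put*
$$\mathcal B:=\sigma\sqrt{uKT}+K\log^2(2T/K),\qquad \overline{\mathfrak R}:=\max_{t\le T}\sum_{\tau\le t}(\lambda^*-\bar r_\tau).$$
*On every instance, Algorithm 3 satisfies $\max_{t\le T}\mathfrak R(t)\le\overline{\mathfrak R}$ and*
$$\mathbb E\big[\overline{\mathfrak R}\big]\le C\mathcal B,\qquad \mathbb P\big(\overline{\mathfrak R}>C\mathcal B\big)\le e^{-u}.$$

The theorem and the next two corollaries are proved in §E.

**Corollary 1 (Minimax Regret)** *Let $KM\ge2$, $T\ge\max\{K,2\}$ and $\sigma\ge\frac18\sqrt{K/T}\log^2(2T/K)$. The last condition always holds if $\sigma\ge1/2$. Then the minimax expected regret is*
$$\Theta\big(\min\{T,\ \sigma\sqrt{KT}\}\big).$$
*For $\delta\le1/16$, the smallest regret that a policy can guarantee with probability $1-\delta$ on all instances is $\Theta(\min\{T,\sigma\sqrt{KT\log(1/\delta)}\})$.*

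**Corollary 2 (Unknown Horizon)** *There is a policy with $\mathbb E[\mathfrak R(t)]\le C(\sigma\sqrt{Kt}+K\log^3(2t/K))$ for all $t\ge K$. For each $\delta\le1/2$, there is a policy such that, with probability at least $1-\delta$,*
$$\mathfrak R(t)\le C\Big(\sigma\sqrt{Kt\log\big(\log(4t/K)/\delta\big)}+K\log^3(2t/K)\Big)\qquad\forall\ t\ge K .$$

### 5.3. The Value of Monotone Decay

Now let $M<\infty$ and allow arbitrary profiles $f_\kappa:[M]\to[0,1]$. Cyclic policies need not be near-optimal here, so we compare with the best cyclic rate:
$$\mathfrak R^{\rm cyc}(T):=\lambda^*T-\sum_{t\le T}\bar r_t .$$

**Theorem 3 (Arbitrary Age Profiles)** *Let $Q:=K(1+\lfloor\log_2M\rfloor)$. If $T\ge Q$, some policy has*
$$\mathbb E[\mathfrak R^{\rm cyc}(T)]\le C\big(\sigma\sqrt{QT}+QM\log^2(2T/Q)\big)$$
*on every instance. If $Q\ge4$ and $T\ge\sigma^2Q/4$, every policy has $\mathbb E[\mathfrak R^{\rm cyc}(T)]\ge\sigma\sqrt{QT}/32$ on some instance whose profiles are all unimodal.*

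The proof is in §F. Thus the nested observations within a cycle reduce $\sqrt M$ to $\sqrt{\log(2M)}$, and monotonicity removes the rest. Nudges that may warm up before they fade are strictly harder to learn.

## 6. Concluding Remarks

At any fixed noise level, repeated nudging with unknown decay has the same minimax rate as an ordinary $K$-armed bandit. Two limitations remain. Our constants are large and unoptimized, and we make no claim about empirical performance. We also do not claim that the term $K\log^2(2T/K)$ is tight in the nearly noiseless regime excluded by Corollary 1. Extending the rate to the feature-based models of KS is a natural next question.

## A. Proofs for the Complete Information Setting

### A.1. Proof of Lemma 1

Suppose an arm of type $\kappa$ is pulled $m$ times. Its first pull has mean $f_\kappa(1)$. For $i\ge2$, its $i$-th pull is at position at least $i$, so it has mean at most $f_\kappa(i)$. The arm therefore earns at most $m\bar\mu_{\kappa,m}\le m\lambda^*$. Sum over arms. □

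### A.2. Proof of Lemma 2

Drop the subscript $\kappa^*$. Since $\nu<\lambda^*$, $m^\circ$ exists. The increments $D(j)-D(j-1)=\nu-f(j)$ are non-decreasing for $j\ge2$, so $D$ is convex on $[M]$. Also $D(1)\le\nu\le1-\epsilon$. This settles the case $m^\circ=1$.

Let $m^\circ\ge2$. For $m<m^\circ$ we have $\bar\mu_m<\nu$. For $m\ge m^\circ$, the rate $\bar\mu_m$ is a convex combination of $\bar\mu_{m^\circ-1}$ and values at most $f(m^\circ)$. Hence $\lambda^*\le\max\{\nu,f(m^\circ)\}$, which forces $f(m^\circ)\ge\lambda^*$. By monotonicity,
$$D(j)-D(j-1)\le-\epsilon\qquad(2\le j\le m^\circ).$$
Summing from $1$ gives $D(m)\le1-\epsilon m$ for $m\le m^\circ$, which completes part 1. Since $D(m^\circ-1)>0$, we get $m^\circ<1+1/\epsilon\le2/\epsilon$. Summing the increments between $m$ and $m^\circ-1$ gives part 3. □

## B. Technical Preliminaries

Call a set of rounds *predictable* if the membership of each round is determined before its noise is drawn.

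**Fact 1 (Maximal inequalities)** *Let $S_i$ be the sum of the noise over the first $i$ rounds of a predictable set. For $a,y>0$,*
$$\mathbb P(\exists\, i:S_i\ge y+ai)\le e^{-2ay/\sigma^2},$$
*and the same holds for $-S_i$. If the set always has at most $V$ rounds, then $\mathbb P(\max_i|S_i|\ge\sigma\sqrt{2Vz})\le2e^{-z}$ for $z>0$.*

The first bound is Ville's inequality for the supermartingale $\exp(xS_i-x^2\sigma^2i/2)$ with $x=2a/\sigma^2$. The second follows by taking $y=aV=\sigma\sqrt{Vz/2}$. Both hold conditionally on the history at a stopping time that precedes the set.

**Fact 2 (Change of measure; Lattimore and Szepesvári 2020, Chapters 14–15)** *Let $\mathbb P,\mathbb P'$ be the laws of one policy's history under profiles $f,f'$, with $\mathcal N(0,\sigma^2)$ noise. If $N_{\kappa,j}$ counts the pulls of type $\kappa$ at position $j$, then*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_{\kappa,j}\mathbb E[N_{\kappa,j}]\,\frac{(f_\kappa(j)-f'_\kappa(j))^2}{2\sigma^2}.$$
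*Every event $A$ satisfies $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}}$ and $|\mathbb P(A)-\mathbb P'(A)|\le\sqrt{\mathrm{KL}/2}$.*

## C. Lower Bounds

### C.1. Proof of Theorem 1

Let $\eta:=\frac12\min\{1,\sigma\sqrt{K\log(1/(4\delta))/T}\}$. We construct two instances and an event $A$ such that:

- the divergence is at most $4\eta^2T/(K\sigma^2)\le\log(1/(4\delta))$;
- the regret is at least $\eta T/6$ on $A$ in the first instance, and on $A^c$ in the second.

By Fact 2, the two probabilities then sum to at least $2\delta$, which proves the theorem.

*Case $K\ge2$.* Take zero costs and constant kernels. In the first instance, $\mu_1=\eta$ and all other means are $0$. Some type $\kappa\ne1$ is pulled at most $T/(K-1)\le2T/K$ times in expectation. The second instance raises its mean to $2\eta$, which gives the required divergence. Let $A$ be the event that type 1 is pulled at most $T/2$ times. The regret on the relevant event is at least $\eta T/2$ in each instance.

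*Case $K=1$, $M\ge2$.* Take $\mu=1$ and $c=1/2$. For $j\ge2$, let $f(j)=1/2-\eta$ in the first instance and $f(j)=1/2+\eta$ in the second. The divergence is at most $2\eta^2T/\sigma^2$.

Let $N$ count the pulls of old arms, and let $A=\{N\ge T/6\}$. The regret in the first instance is $\eta N$. In the second, comparison with cycles of length 2 gives regret at least $\eta(\lfloor T/2\rfloor-N)\ge\eta(T/3-N)$. □

### C.2. Proof of Proposition 1

Let $\eta:=\beta\sqrt{K/H}\le1/2$. Take constant kernels, all costs equal to $\eta$, $\mu_1=2\eta$, and $\mu_\kappa=\eta$ for $\kappa\ne1$. Take $\xi_t\equiv0$, which satisfies Assumption 1.

Suppose all past cycles had length $M$, and let $N_\kappa$ count those of type $\kappa$. The index of $(\kappa,m)$ is then $U_\kappa-\eta/m$, where
$$U_\kappa=\mu_\kappa\mathbb 1\{N_\kappa>0\}+\beta/\sqrt{1+N_\kappa}.$$
It is strictly increasing in $m$. By induction, DRAGON plays $H$ cycles of length $M$.

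We claim that at least $H/36$ of them have a type other than 1. This is clear if type 1 receives fewer than $H/2$ cycles. Otherwise, at its last selection, $U_1\le2\eta+\beta\sqrt{2/H}\le3\eta$. Every other type then has $\beta/\sqrt{1+N_\kappa}\le3\eta$, so $N_\kappa\ge H/(9K)-1\ge H/(18K)$. Summing over these $K-1\ge K/2$ types proves the claim.

Each such cycle earns $M\eta$ less than a type 1 cycle. The regret is thus at least $M\eta H/36=\beta\sqrt{KMT}/36$. □

## D. Analysis of Algorithms 1 and 2

All probabilities in this section are conditional on the history before the call. Note that $\psi$ is increasing, $w$ is non-increasing, and $\epsilon n\ge\log_2(16/\epsilon)\ge4$.

For a given trial, let $W_k(m)$ be the sum of the noise over the pulls actually made at positions at most $m$ in its first $k$ cycles. It is zero if the trial never starts.

**Lemma 3 (Clean Execution of a Trial)** *Fix $\kappa$, a power of two $L$, and $\theta\ge1$. With probability at least $1-3e^{-5u\theta^2}$, $\mathrm{Trial}(\kappa,L)$ satisfies $|W_k(m)|\le\theta\,\psi(kL)$ for all $k\ge1$ and $m<2L$.*

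*Proof of Lemma 3.* We first show that for $N\in\mathbb N$ and $z\ge1$,
$$\mathbb P\Big(\max_{k\le N,\ m<2L}|W_k(m)|>14\sigma\sqrt{NLz}\Big)\le e^{-z}. \tag{3}$$

For $0\le h\le\log_2L$, partition $[2L]$ into $2^{h+1}$ consecutive intervals of length $L2^{-h}$. The pulls of the first $N$ cycles whose positions lie in one such interval form a predictable set of at most $NL2^{-h}$ rounds. By Fact 1, all partial noise sums over this set have absolute value at most $\sigma\sqrt{2NL2^{-h}(2h+3)z}$, except with probability $2e^{-(2h+3)z}$. The total exceptional probability is at most
$$\sum_{h\ge0}2^{h+2}e^{-(2h+3)z}\le\frac{4e^{-2}}{1-2e^{-2}}\,e^{-z}\le e^{-z}.$$
By binary expansion, each $[m]$ with $m<2L$ is a disjoint union of at most one interval for each $h$. Since $\sum_{h\ge0}\sqrt{2(2h+3)2^{-h}}<14$, (3) follows.

For $p\ge0$, let $s_p=2^pL$ and $z_p=5u\theta^2\max\{s_p/n,(n/s_p)^{1/3}\}$. By (1) and (2),
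$$\theta^2\psi(s_p)^2=\theta^2\epsilon^2n\,s_p\max\{s_p/n,(n/s_p)^{1/3}\}\ge400\,\sigma^2s_pz_p\ge14^2\sigma^2(2s_p)z_p .$$
So (3) with $N=2^{p+1}$ gives the claimed bound for $2^p\le k<2^{p+1}$, except with probability $e^{-z_p}$.

On each side of $n$, number the values $s_p$ outward by $q=0,1,\dots$. The $q$-th has $z_p\ge5u\theta^22^{q/3}\ge5u\theta^2(1+q/4)$. Hence
$$\sum_pe^{-z_p}\le\frac{2e^{-5u\theta^2}}{1-e^{-5/4}}\le3e^{-5u\theta^2}.\qquad\square$$

### D.1. Proof of Proposition 2(a)

Let $S_\kappa(s)$ be the noise sum over the first $s$ rounds of the visit to type $\kappa$. Define
$$Y_\kappa:=\sup_{s\ge0}\big(S_\kappa(s)-\epsilon s\big),\qquad X:=\Big(\sum_\kappa Y_\kappa-\epsilon Kn\Big)^+,$$
where $s$ ranges up to the duration of the visit. A type that is never visited has $Y_\kappa=0$.

By Fact 1, conditionally on the earlier visits, $\mathbb P(Y_\kappa>y)\le e^{-2\epsilon y/\sigma^2}$. Under the same conditioning, it follows that $\mathbb E[Y_\kappa]\le\sigma^2/(2\epsilon)\le\epsilon n$ and $\mathbb E[e^{\epsilon Y_\kappa/\sigma^2}]\le2$. The first bound gives $\mathbb E[X]\le\Delta Kn$. The second, with Markov's inequality, gives
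$$\mathbb P(X>0)\le2^Ke^{-K\epsilon^2n/\sigma^2}\le e^{-5u}. \tag{4}$$

Suppose a visit has lasted $s\ge1$ rounds. It was within its budget after $s-1$ rounds. Since $\nu-\bar r_t=\nu-r_t+\xi_t$, the sum of $\nu-\bar r_t$ over those $s-1$ rounds is at most $700\epsilon(n+s)+\epsilon s+Y_\kappa$. The last round adds at most $1\le\epsilon n$, and replacing $\nu$ by $\lambda$ adds $\epsilon s$. The visit therefore satisfies
$$\sum(\lambda-\bar r_t)\le701\epsilon n+702\epsilon s+Y_\kappa .$$
Summing over visits bounds the first $s$ rounds of the call by $702\epsilon(Kn+s)+X\le\Delta(Kn+s)+X$. □

### D.2. Proof of Proposition 2(b)

If $\lambda>\lambda^*$, (4) suffices. Assume $\lambda\le\lambda^*$, so that Lemma 2 applies. Let $L^\circ$ be the power of two with $L^\circ\le m^\circ<2L^\circ$. For $0\le d\le\log_2L^\circ$, *trial $d$* will mean $\mathrm{Trial}(\kappa^*,2^{-d}L^\circ)$.

**Clean execution.** Let $E$ be the event that both of the following hold:

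- each trial $d$, with $L=2^{-d}L^\circ$, has $|W_k(m)|\le\sqrt{1+d}\,\psi(kL)$ for all $k\ge1$ and $m<2L$;
- $-S_{\kappa^*}(s)\le\epsilon(n+s)$ throughout the visit to $\kappa^*$.

By Lemma 3 and Fact 1,
$$\mathbb P(E^c)\le3\sum_{d\ge0}e^{-5u(1+d)}+e^{-2\epsilon^2n/\sigma^2}\le5e^{-5u}.$$
We show that on $E$ the algorithm never ends its visit to $\kappa^*$, so it cannot return FAIL. With (4), the call is then faulty with probability at most $6e^{-5u}\le e^{-3u}$. Assume $E$ from now on.

**Step 1: the length $m^\circ$ is never deleted.** In trial 0, every $j\le m^\circ$ has $Z_1(j)=D(j)-W_1(j)\le1+\psi(L^\circ)$. So the first cycle can be interrupted only at a position beyond $m^\circ$. After cycle $k$,
$$Z_k(m^\circ)=kD(m^\circ)-W_k(m^\circ)\le\psi(kL^\circ).$$
Hence trial 0 never ends by itself, and no longer range is tried.

It remains to check the budget. Consider the first $s$ rounds of the visit. A cycle with $j$ pulls among these rounds contributes $D(j)$ to $\sum(\nu-\bar r_t)$.

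**Step 2: first cycles.** In a trial $d\ge1$, all positions are below $m^\circ$, so the first cycle contributes at most 1.

Suppose the first cycle of trial 0 has made $j\ge2$ pulls. It was not interrupted at $j-1$, so
$$D(j)\le1+D(j-1)=1+Z_1(j-1)+W_1(j-1)\le2+2\psi(L^\circ).$$
This bound also holds for $j=1$. By Lemma 2, $L^\circ\le2/\epsilon\le n$, so $\psi(L^\circ)\le\epsilon n$. All first cycles together contribute at most $\log_2(2/\epsilon)+2+2\epsilon n$.

**Step 3: later cycles.** Consider cycle $k+1$ of trial $d$, where $k\ge1$ and $L=2^{-d}L^\circ$. Its planned length $m$ survived the first $k$ cycles. Each of them therefore reached position $m\ge L$, so $kL\le s$. Also
$$kD(m)=Z_k(m)+W_k(m)\le2\sqrt{1+d}\,\psi(kL).$$
Equivalently,
$$D(m)\le\epsilon Lq,\qquad q:=2\sqrt{1+d}\;w(kL). \tag{5}$$

We claim that $q\ge2^{d-1}$. For $d\le1$ this holds because $q\ge2$. For $d\ge2$, use $m\le2L-1$ and $m^\circ\ge2^dL$ in part 3 of Lemma 2:
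$$D(m)\ge\epsilon(2^d-2)L\ge\epsilon L\,2^{d-1}.$$
Comparing with (5) proves the claim.

It follows that $q\le q^{5/4}2^{-(d-1)/4}$. Substituting in (5) gives
$$D(m)\le\gamma_d\,\epsilon L\,w(kL)^{5/4},\qquad\gamma_d:=2^{3/2}(1+d)2^{-d/4}. \tag{6}$$
A completed later cycle contributes $D(m)$. At most one later cycle is incomplete. By convexity it contributes at most $\max\{D(1),D(m)\}$, which exceeds the bound in (6) by at most 1.

**Step 4: summation.** Since $w$ is non-increasing,
$$\sum_{k\le s/L}L\,w(kL)^{5/4}\le\int_0^sw(x)^{5/4}\,dx\le6n+s .$$
Also $\sum_{d\ge0}\gamma_d=2^{3/2}(1-2^{-1/4})^{-2}<112$. Steps 2 and 3 therefore give
$$\sum(\nu-\bar r_t)\le\log_2(16/\epsilon)+2\epsilon n+112\,\epsilon(6n+s)\le675\,\epsilon(n+s).$$
Adding $-S_{\kappa^*}(s)$ yields $\sum(\nu-r_t)\le676\,\epsilon(n+s)$. The budget is never exceeded. □

## E. Regret Analysis of Algorithm 3

### E.1. Proof of Theorem 2

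Lemma 1 gives $\mathfrak R(t)\le\overline{\mathfrak R}$. If $\Delta_0=1$, then $\overline{\mathfrak R}\le T\le\sigma\sqrt{uKT}+K$ and we are done. So assume $\Delta_0=\sigma\sqrt{uK/T}+K/T$. Then $\Delta_0T=\mathcal O(\mathcal B)$ and $J+1=\mathcal O(\log(2T/K))$. By (1),
$$K\sum_{\ell=0}^J\Delta_\ell n_\ell=\mathcal O\Big(K\sum_{\ell=0}^J\Big[\frac{\sigma^2(u+\ell)}{\Delta_0}\Big(\frac34\Big)^\ell+\log\frac{2T}K\Big]\Big)=\mathcal O(\mathcal B). \tag{7}$$

**Accuracy of the search.** Initially $|\lambda_J-\lambda^*|\le1/2\le4\Delta_J$. Suppose that $|\lambda_\ell-\lambda^*|\le4\Delta_\ell$, and that search call $\ell$ is completed and not faulty.

- If it fails, then $\lambda^*<\lambda_\ell$.
- Otherwise it has run for $Kn_\ell$ rounds. These consist of cycles, possibly truncated, so their total mean reward is at most $\lambda^*Kn_\ell$. Proposition 2(a) with $X=0$ then gives $\lambda^*\ge\lambda_\ell-2\Delta_\ell$.

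Clipping cannot increase the distance to $\lambda^*$. In both cases, therefore, $|\lambda_{\ell-1}-\lambda^*|\le3\Delta_\ell=4\Delta_{\ell-1}$.

Let $\Gamma$ be the tolerance of the first faulty search call, with $\Gamma=0$ if there is none. From that call onward, the search moves the target by at most $\Gamma\sum_{i\ge0}(3/4)^i=4\Gamma$. Hence every $\lambda_\ell$ that is computed satisfies
$$|\lambda_\ell-\lambda^*|\le4\Delta_\ell+8\Gamma. \tag{8}$$
By Proposition 2(b), $\mathbb E[\Gamma]\le\sum_{\ell\ge1}\Delta_\ell e^{-3(u+\ell)}\le\Delta_0$.

**Number of final calls.** Let $N$ be the number of calls in the final phase. By (8), at most $5+8\Gamma/\Delta_0$ of them have a target above $\lambda^*$. Each of the others fails with conditional probability at most $e^{-3}$, so their expected number is at most 2. Thus $\mathbb E[N]\le15$.

**Regret decomposition.** Fix $t\le T$, and consider a call that has used $s$ rounds by time $t$. By Proposition 2(a), its contribution to $\sum_{\tau\le t}(\lambda^*-\bar r_\tau)$ is at most
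$$(\lambda^*-\lambda)s+\Delta(Kn+s)+X .$$
For search call $\ell$ we have $s\le Kn_\ell$, so (8) bounds this by $6K\Delta_\ell n_\ell+8\Gamma s+X$. For a final call, (8) gives $\lambda^*-\lambda\le(N+3)\Delta_0+8\Gamma$. Summing over calls,
$$\overline{\mathfrak R}\le6K\sum_{\ell=1}^J\Delta_\ell n_\ell+NK\Delta_0n_0+\big((N+4)\Delta_0+8\Gamma\big)T+\sum_{\rm calls}X . \tag{9}$$

**Expectation.** Whether a call is made is determined before it starts. Proposition 2(a) therefore gives
$$\mathbb E\Big[\sum_{\rm calls}X\Big]\le K\sum_{\ell=1}^J\Delta_\ell n_\ell+\mathbb E[N]\,K\Delta_0n_0 .$$
Take expectations in (9), and use (7), $\mathbb E[\Gamma]\le\Delta_0$ and $\mathbb E[N]\le15$. This yields $\mathbb E[\overline{\mathfrak R}]=\mathcal O(\mathcal B)$.

**High probability.** The probability that some search call or one of the first six final calls is faulty is at most
$$\sum_{\ell\ge1}e^{-3(u+\ell)}+6e^{-3u}\le7e^{-3u}\le e^{-u}.$$
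Suppose none is. Then $\Gamma=0$, so a sixth final call would have a target below $\lambda^*$ and could not fail. Hence $N\le6$ and every $X$ is zero. Now (7) and (9) give $\overline{\mathfrak R}=\mathcal O(\mathcal B)$. □

### E.2. Proofs of Corollaries 1 and 2

For Corollary 1, the condition on $\sigma$ gives $\mathcal B\le9\sigma\sqrt{uKT}$. It holds for $\sigma\ge1/2$ because $\log^2(2x)\le4\sqrt x$ for $x\ge1$. The upper bounds follow from Theorem 2 with $u=1$ and $u=\log(1/\delta)$, together with $\mathfrak R(T)\le T$. The lower bounds follow from Theorem 1 at levels $1/8$ and $2\delta$, together with $\mathfrak R(T)\ge0$.

For Corollary 2, restart Algorithm 3 on epochs $p=0,1,\dots$ of length $2^pK$. Use $u_p=1$ for the first claim, and $u_p=\log(4(p+1)^2/\delta)$ for the second. In the second case $\sum_pe^{-u_p}\le\delta$. A round $t\ge K$ lies in an epoch $P$ with $2^PK\le2t$. By Lemma 1, $\mathfrak R(t)$ is at most the sum of $\overline{\mathfrak R}$ over epochs $p\le P$. The bounds of Theorem 2 sum to $\mathcal O(\sigma\sqrt{u_PKt}+K(P+1)^3)$. □

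## F. Proof of Theorem 3

**Upper bound.** Modify the algorithms in three ways:

- Algorithm 2 makes $Q$ visits, one for each pair $(\kappa,L)$ with $L\le M$ a power of two. Each visit is the single trial $(\kappa,L)$, with the same budget and without first-cycle interruption.
- The value of $n$ in (1) is increased by $\lceil M/\epsilon\rceil$.
- Algorithm 3 uses $Q$ in place of $K$, and $u=1$.

Lemma 3 and §D.1 do not use monotonicity. So Proposition 2(a) and (4) hold with $Q$ in place of $K$.

For part (b), let $\lambda\le\lambda^*$ and let $(\kappa^*,m^*)$ attain $\lambda^*$. Consider the visit $(\kappa^*,L)$ with $L\le m^*<2L$, and let $S(s)$ be its noise sum after $s$ rounds. Except with probability $4e^{-5u}$, this visit has $|W_k(m)|\le\psi(kL)$ and $-S(s)\le\epsilon(n+s)$ throughout. On this event $m^*$ is never deleted, because $D(m^*)\le0$.

Over the first $s$ rounds, the first cycle and the cycle in progress each contribute at most $M\le\epsilon n$ to $\sum(\nu-\bar r_t)$. The derivation of (5) with $d=0$ still applies. It bounds the contribution of the other cycles by
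$$2\epsilon\int_0^sw(x)\,dx\le2\epsilon(3n+s).$$
Thus $\sum(\nu-r_t)\le9\epsilon(n+s)$, and the budget is never exceeded. This proves part (b).

The bounds on $\overline{\mathfrak R}$ in §E.1 now apply, since any sequence of cycles still earns at rate at most $\lambda^*$. The larger $n$ adds $\mathcal O(QM(J+1))$ to (7). Since $\mathfrak R^{\rm cyc}(T)\le\overline{\mathfrak R}$, the upper bound follows.

**Lower bound.** For $\kappa\in[K]$ and $0\le i\le\lfloor\log_2M\rfloor$, let block $(\kappa,i)$ consist of the positions $2^{i-1}<j\le2^i$ of type $\kappa$. These $Q$ blocks are disjoint.

Run the policy with all profiles equal to $1/2$ and $\mathcal N(0,\sigma^2)$ noise. Some block $(\kappa,i)$ has a pull count $N$ with $\mathbb E[N]\le T/Q$. Form a second instance by adding $\eta:=\frac\sigma4\sqrt{Q/T}\le\frac12$ on this block. Its profiles are unimodal. By Fact 2, the divergence is at most $\eta^2T/(2\sigma^2Q)=1/32$, so
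$$\mathbb E'[N]\le T/Q+T/8\le3T/8 .$$
The block covers at least half of a cycle of length $2^i$, so $\lambda^*\ge1/2+\eta/2$ in the second instance. The policy's total mean reward there is $T/2+\eta N$. Therefore
$$\mathbb E'[\mathfrak R^{\rm cyc}(T)]\ge\eta\big(T/2-\mathbb E'[N]\big)\ge\frac{\eta T}8=\frac{\sigma\sqrt{QT}}{32}.\qquad\square$$
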